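# Differential transcendence of the generalised Airy distribution of $N$ vicious Brownian paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez Castillo and Boyer expressed the law of the accumulated area of $N$ vicious Brownian paths as a series over Airy zeros. We establish limits on how far such formulas can be simplified. For every $N\ge1$, for reunions and meanders, and for an absorbing or a reflecting wall, the density of the accumulated area satisfies no algebraic differential equation. For reunions, the same holds for the Laplace transform of this area and for the density of the area under the top path. In particular, the classical Airy distribution is not given by any Painlevé transcendent. The moments of reunions show a dichotomy. For $N=1$, Takács' recursion is an algebraic differential equation for a divergent series of moments normalised by Gamma factors. For $N\ge2$, no divergent series of moments normalised by Gamma factors with rational slopes satisfies such an equation.

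**Keywords:** Vicious walkers · Airy distribution · Differential transcendence · Borel transform

## 1 Introduction

The Laplace transform of the area under a Brownian excursion was found by Darling and Louchard [2,3]. Takács [4] obtained the density, as a series over the zeros of the Airy function, and a quadratic recursion for the moments; see [5,6] for surveys. Pérez Castillo and Boyer [1] extended the series to the accumulated area of $N$ vicious paths. They asked whether the one-path techniques for positive moments can be generalised, and whether the area under the top or bottom path has an exact formula.

Other observables of these paths invite the hope of a closed form. The one-time laws of the extreme excursions are given by Painlevé V [7], and the law of the maximal height is a determinant of derivatives of a theta function [8]. All these functions satisfy algebraic differential equations. We show that the area behaves differently. To our knowledge, Theorems 1 and 2 below are new even for the classical Airy distribution. Theorem 3 shows that recursions of Takács' kind stop at one path.

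The closest earlier work on such questions is Ostrowski's [9], continued for instance in [10]. He proved that the exponents of a Dirichlet series satisfying an algebraic differential equation generate a finitely generated group. We know no way of excluding this for the Airy zeros. Instead we add a size bound to his argument, and then count sums of finite differences, in the spirit of [11]. For densities we combine his argument with Kolchin's independence theorem [12]. For moments we use a trace formula of Berry–Tabor type [13], together with Écalle's principle that a differential equation constrains the singularities of a Borel transform (see [14]). Summation of divergent series is also used to prove differential transcendence in [15].

In section 2 we fix the notation and state the results, and in section 3 we collect the spectral formulas. Sections 4, 5 and 6 treat the Laplace transform, the density and the moments. Auxiliary lemmas are proved in the appendices.

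## 2 Model definitions

Consider $N$ standard Brownian paths $0\le x_1\le\dots\le x_N$ of unit duration, started at the origin and conditioned not to meet. The wall at $0$ is absorbing or reflecting. The paths form a *reunion* if they return to the origin, and a *meander* if their endpoints are free. As in [1], these processes are limits of those with distinct endpoints near the origin. Put

$$A_N=\sum_{i=1}^N\int_0^1x_i(\tau)\,d\tau,\qquad Z_N(s)=\mathbb E\,e^{-sA_N},\qquad M_{N,k}=\mathbb E\,A_N^k .$$

The paths are eigenvalues of a continuous Gaussian matrix process [16,1]. Hence $A_N$ has Gaussian tails, $M_{N,k}\le c^kk^{k/2}$, and $Z_N$ is entire.

An analytic function or formal series $y(x)$ is *differentially algebraic* (DA) if $P(x,y,y',\dots,y^{(r)})=0$ for some non-zero polynomial $P$. Equivalently, $\mathbb C(y,y',\dots)$ has finite transcendence degree, so $P$ may be taken independent of $x$. The class is closed under field operations, differentiation, indefinite integration, composition and inversion. It contains the elementary, Airy, hypergeometric, theta and Painlevé functions.

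**Theorem 1.** *For reunions, with either wall and any $N\ge1$, the function $Z_N$ is not DA.*

**Theorem 2.** *Take either wall and any $N\ge1$. The density of $A_N$ is not DA, for reunions or for meanders. For reunions, the density of the area under the top path $x_N$ is not DA either.*

A *Gamma weight* is a finite, possibly empty, product

$$h_k=\prod_i\Gamma(p_ik+b_i)^{\epsilon_i},\qquad p_i\in\mathbb Q_{>0},\quad b_i>0,\quad \epsilon_i=\pm1 .$$

Its *order* is $g=\frac12+\sum_i\epsilon_ip_i$. If $g\le0$, the series $\sum_k h_kM_{N,k}x^k$ converges near $0$. The trivial weight has order $\frac12$. Takács' normalisation corresponds to $h_k=\Gamma(\frac{3k+1}2)/k!$, of order $1$.

**Theorem 3.** *Consider reunions, with either wall, and the formal series $y(x)=\sum_{k\ge0}h_kM_{N,k}x^k$. If $N\ge2$, then $y$ is not DA for any Gamma weight of order $g>0$.*

The restriction $N\geq 2$ is sharp: for $N=1$ and Takács' weight, $y$ is DA (section 6.1).

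## 3 Path integral representations

### 3.1 Accumulated area

For an absorbing wall, let $-\nu_n$ be the zeros of $\mathrm{Ai}$ and put $\omega(z)=1$. For a reflecting wall, let $-\nu_n$ be the zeros of $\mathrm{Ai}'$ and put $\omega(z)=1/z$. Write $t=2^{-1/3}s^{2/3}$, and let $\Delta_N$ be the Vandermonde determinant. For reunions, it is shown in [1, §§4–5] that

$$Z_N(s)=\mathrm{const}\cdot s^{E_N}\sum_{n_1,\dots,n_N}\Delta_N^2(\nu_{n_1},\dots,\nu_{n_N})\prod_{i=1}^N\omega(\nu_{n_i})e^{-t\nu_{n_i}},\tag{1}$$

where $E_N=N(2N\pm1)/3$, with the upper sign for absorption. The Cauchy–Binet formula turns this into

$$Z_N(s)=c_N\,t^{3E_N/2}\,\tau_N(t),\qquad \tau_N=\det\big[\theta^{(i+j)}\big]_{i,j=0}^{N-1},\qquad\theta(t)=\sum_{n\ge1}\omega(\nu_n)e^{-t\nu_n}.\tag{2}$$

For meanders, [1] gives (1) with $E_N=N^2/3$ or $N(N-1)/3$, and with one factor $\Delta_N$ replaced by a coefficient $B_N$. This coefficient is the integral of $\det[\mathrm{Ai}(x_j-\nu_{n_i})]$ over the Weyl chamber, divided by $\prod_i\mathrm{Ai}'(-\nu_{n_i})$ or $\prod_i\mathrm{Ai}(-\nu_{n_i})$. It grows at most polynomially.

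After grouping equal exponents, all four transforms have the form

$$Z(s)=s^E\sum_jc_je^{-\gamma_js^{2/3}},\qquad 3E\in\mathbb Z_{\ge0},\quad c_j\ne0,\quad0<\gamma_1<\gamma_2<\cdots.\tag{3}$$

The exponents have no finite accumulation point, and the series converges absolutely for all $s>0$.

### 3.2 Top path

The Laplace transform $Z$ of the area under the top path of a reunion also has the form (3). To see this, let $H=-\nabla^2+x_N$ on the Weyl chamber. Impose Dirichlet conditions on $x_i=x_{i+1}$, and a Dirichlet or Neumann condition on $x_1=0$ according to the wall. Since $x_N\ge|\mathbf x|/\sqrt N$, this operator has discrete eigenvalues $\mu_n>0$. Let $\phi_n$ be real orthonormal eigenfunctions.

By scaling, the time-one kernel of $-\frac12\nabla^2+sx_N$ on the diagonal is

$$(2s)^{N/3}\sum_ne^{-t\mu_n}\phi_n\big((2s)^{1/3}\mathbf x\big)^2 .$$

Put $\mathbf v=(1,\dots,N)$. By the Karlin–McGregor formula, the kernel without potential at $\mathbf x=\varepsilon\mathbf v$ is asymptotic to $c\,\varepsilon^{2d}$, where $d=N^2$ or $N(N-1)$. Taking the ratio of the two kernels at $\mathbf x=(2s)^{-1/3}\varepsilon\mathbf v$ gives

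$$Z(s)=c^{-1}(2s)^{(N+2d)/3}\lim_{\varepsilon\to0}\sum_n\varepsilon^{-2d}\phi_n(\varepsilon\mathbf v)^2e^{-t\mu_n}.$$

These sums are Laplace transforms, in $t$, of positive measures on the closed discrete set $\{\mu_n\}$. By the continuity theorem for Laplace transforms, so is their limit. This proves (3).

### 3.3 The series are infinite

In every case the sum (3) has infinitely many terms. Suppose it were finite. Then $Z(0)=1$ would force $E=0$, and $Z$ would be analytic in $s^{2/3}$ at $0$. This contradicts $Z(s)=1-ms+o(s)$, where $0<m<\infty$ is the mean area.

## 4 The Laplace transform

We prove Theorem 1. Suppose that $Z_N$ is DA, so that $\tau_N$ is DA. Expanding the determinant in (2) gives

$$\tau_N=\tau_{N-1}\,\theta^{(2N-2)}+\text{a polynomial in }\theta,\dots,\theta^{(2N-3)},$$

where $\tau_0=1$ and $\tau_{N-1}>0$. Thus every derivative of $\theta$ lies in the field generated by $\theta,\dots,\theta^{(2N-3)}$ and the derivatives of $\tau_N$. Hence $\theta$ is DA.

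By uniqueness of Dirichlet coefficients, the equation for $\theta$ holds formally. Apply Lemma A of appendix A with $R=\mathbb C$ and $e_\lambda=e^{-\lambda t}$. The left side of (A.2) is a fixed non-zero polynomial evaluated at $\nu_n$, multiplied by $\omega(\nu_n)e_{\nu_n}$. It is therefore non-zero for large $n$. So there are $\kappa\ge0$, $d$ and $n_0$ such that, for every $n>n_0$,

$$\nu_n+\kappa=\nu_{i_1}+\dots+\nu_{i_p},\qquad p\le d,\quad i_1,\dots,i_p<n.\tag{4}$$

Enlarge $n_0$ so that $b_n:=\nu_n-\kappa-1\ge1$ for $n>n_0$. By induction, all $\nu_n$ lie in the group $\Lambda\cong\mathbb Z^r$ generated by $\kappa,\nu_1,\dots,\nu_{n_0}$. Let $\|\cdot\|$ be the maximum norm on $\mathbb Z^r$.

**The norms grow slowly.** Rewrite (4) as $\nu_n=\nu_{j_1}+\dots+\nu_{j_q}+\rho$, where the $j$'s are the indices exceeding $n_0$. The remainder $\rho$ belongs to a fixed finite set $\Phi\subset\Lambda\cap[-\kappa,\infty)$. Then

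$$b_n-\sum_{k=1}^q b_{j_k}=\rho+(q-1)(\kappa+1).$$

This quantity is at least $1$ if $q=0$ or $q\ge2$. If $q=1$, it equals $\nu_n-\nu_{j_1}$, a positive element of $\Phi$. It is therefore always at least some fixed $\delta>0$.

With $K=\max_{\rho\in\Phi}\|\rho\|$ we also have $\|\nu_n\|\le\sum_k\|\nu_{j_k}\|+K$. Induction on $n$ gives

$$\|\nu_n\|\le Kb_n/\delta=O(n^{2/3}).\tag{5}$$

**There are too many sums.** The zeros have a complete asymptotic expansion $\nu_n\sim\sum_{j\ge0}C_jn^{2/3-j}$ with $C_0>0$ [17, §9.9]. Their forward differences therefore satisfy $\Delta^k\nu_n\sim C'_kn^{2/3-k}$, with $C'_k\ne0$ for every $k$.

For a large integer $X$, consider the sums

$$\sum_{j=0}^r\Delta^{2j}\nu_{m_j},\qquad X\le m_0,\dots,m_r<2X .$$

Suppose that two tuples first differ at position $j$. Their $j$-th terms differ by at least $cX^{2/3-2j-1}$, because $\Delta^{2j+1}\nu_n$ has constant sign. All later terms are $O(X^{2/3-2j-2})$. Hence the $X^{r+1}$ sums are distinct.

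By (5), however, they lie in a ball of $\Lambda$ containing $O(X^{2r/3})$ points. This contradiction proves Theorem 1. ∎

## 5 The inverse Laplace transform

We prove Theorem 2 by showing that a density $Q$ whose transform is an infinite series (3) is never DA.

### 5.1 A series of rescaled Airy functions

On the line $\operatorname{Re}s=1$, the series (3) is dominated by $C|s|^Ee^{-c|s|^{2/3}}$, so it can be inverted term by term. Put $s=r^3/(3x)$, $\xi=(3x)^{-2/3}$ and $m=3E+2$. Then

$$Q(x)=3(3x)^{-E-1}W(\xi),\qquad W(\xi)=\sum_jc_jG(\gamma_j\xi),$$

where

$$G(\eta)=\frac1{2\pi i}\int_{\infty e^{-i\pi/3}}^{\infty e^{i\pi/3}}r^me^{r^3/3-\eta r^2}\,dr=e^{-2\eta^3/3}\sum_{k=0}^m\binom mk(-1)^k\eta^{m-k}\mathrm{Ai}^{(k)}(\eta^2).$$

The last equality follows from the shift $r=\eta+v$. In particular, $G(\eta)\sim(2\eta)^me^{-2\eta^3/3}\mathrm{Ai}(\eta^2)$ as $\eta\to\infty$. The function $W$ is analytic near $(0,\infty)$, and it suffices to show that it is not DA.

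Define

$$a_j=e^{2\gamma_j^3\xi^3/3}\mathrm{Ai}(\gamma_j^2\xi^2),\qquad b_j=e^{2\gamma_j^3\xi^3/3}\mathrm{Ai}'(\gamma_j^2\xi^2).$$

The rings $R_n=\mathbb C[\xi,a_1,b_1,\dots,a_n,b_n]$ and $R=\bigcup_nR_n$ are closed under differentiation. With $e_\lambda=e^{-\lambda\xi^3}$ and $\lambda_j=4\gamma_j^3/3$, we have

$$W=\sum_jw_je_{\lambda_j},\qquad w_j\in\mathbb C[\xi]\,a_j+\mathbb C[\xi]\,b_j .\tag{6}$$

### 5.2 Absence of a differential equation

Suppose that $P(W,W',\dots)=0$, where $P\neq0$ has constant coefficients. We first show that this identity holds for (6) regarded as a formal series over $R$.

Every derivative of $\sum_{j\ge n}w_je_{\lambda_j}$ is $O(\xi^ce^{-\lambda_n\xi^3})$ as $\xi\to+\infty$. So if the formal identity failed, its first non-zero coefficient $f\in R$ would be $O(e^{-\delta\xi^3})$ for some $\delta>0$. Now $f$ is entire, and the Airy asymptotics make it polynomially bounded on $|\arg\xi|\le\pi/4$. As a function of $\xi^2$, it is thus polynomially bounded on a half-plane and decays faster than every exponential along the positive axis. The Phragmén–Lindelöf principle gives $f=0$, a contradiction.

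Lemma A now provides a non-zero linear differential operator $L$ such that, for all large $n$, its coefficients lie in $R_{n-1}$ and

$$f_n:=e_{\lambda_n}^{-1}L(w_ne_{\lambda_n})\in R_{n-1}.$$

By (6), we also have $f_n\in R_{n-1}a_n+R_{n-1}b_n$. Lemma B of appendix B gives an automorphism that fixes $R_{n-1}$ and changes the signs of $a_n$ and $b_n$. It both fixes and negates $f_n$, so $f_n=0$.

Thus $L$ annihilates $G(\gamma_n\xi)$ for all large $n$. These functions have distinct exponential rates of decay, so they are linearly independent. A non-zero linear differential operator has a finite-dimensional kernel, and Theorem 2 follows. ∎

## 6 Moments

Throughout this section the paths form a reunion.

### 6.1 One path

The classical double Laplace transforms [6] are

$$\int_0^\infty e^{-zt}Z_1(\sqrt2\,t^{3/2})\frac{dt}{\sqrt{\pi t}}=-2\Big(\frac{\mathrm{Ai}'}{\mathrm{Ai}}\Big)'(z)\qquad\text{or}\qquad-\frac{\mathrm{Ai}(z)}{\mathrm{Ai}'(z)},$$

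for an absorbing or a reflecting wall respectively. As $z\to\infty$, the left side has the expansion $(\pi z)^{-1/2}y(-\sqrt2z^{-3/2})$, where $y$ is formed with Takács' weight. Since $\mathrm{Ai}'/\mathrm{Ai}$ solves a Riccati equation, $y$ is DA. For an absorbing wall, the coefficients of that equation give Takács' recursion:

$$M_{1,k}=\frac{4\sqrt\pi\,2^{-k/2}k!}{\Gamma(\frac{3k-1}2)}K_k,\qquad K_0=-\tfrac12,\qquad K_k=\frac{3k-4}4K_{k-1}+\sum_{j=1}^{k-1}K_jK_{k-j}.$$

More generally, consider any non-trivial recursion with bounded shifts, finitely many convolution sums, and coefficients polynomial in the indices. It amounts to an algebraic differential equation for the generating series. Theorem 3 excludes all such recursions for $h_kM_{N,k}$ when $N\ge2$ and $g>0$.

### 6.2 Two or more paths

The obstruction is an accumulation of singularities of a Borel transform.

Let $\Omega=\{-\pi/2<\arg\zeta<0\}$. Let $\mathcal H$ be the class of power series that converge near $0$, continue holomorphically to $\Omega$, and are bounded by a negative power of $|\operatorname{Im}\zeta|$ near each point of $(0,\infty)$. Such a function has a distributional boundary value on $(0,\infty)$ [18, §3.1]. We call the points of its singular support *singular*. A point is non-singular exactly when all derivatives of the function stay bounded near it in $\Omega$.

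**Proposition 4.** *Let $N\ge2$, and put*

$$C(\zeta)=\sum_{k\ge0}M_{N,k}\frac{\Gamma(k/2+1)}{k!}\zeta^k,\qquad\zeta_l=\sqrt{\frac{24}{N-1+l^{-2}}},\qquad\zeta_\infty=\sqrt{\frac{24}{N-1}} .$$

*Then $C\in\mathcal H$. Every singular point in $(0,\zeta_\infty)$ is one of the $\zeta_l$, $l\ge1$, and all but finitely many $\zeta_l$ are singular.*

The point $\zeta_l$ comes from a periodic motion of $N$ bouncing balls, in which one ball bounces $l$ times and each of the others bounces once. For $N=1$ these points escape to infinity.

To prove the proposition we study (2) at imaginary time $t=iT$, using the variable $Y=T^3/12$. We consider smooth functions of large $Y$ whose derivatives all have polynomial growth, and extend them to $\mathbb R$ with a smooth cutoff.

Such a function $f$ has *frequencies in* a compact set $K$ if $\hat f(\xi)=\int f(Y)e^{i\xi Y}dY$ is smooth outside $K$ and decays rapidly at infinity with all its derivatives. Equivalently, modulo Schwartz functions, $\hat f$ can be supported in any neighbourhood of $K$. Frequency sets therefore add under multiplication, and are preserved by $\partial_Y$.

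A *symbol* is a function with a termwise differentiable asymptotic expansion in $\mathbb C((T^{-1/2}))$. It has frequencies in $\{0\}$. If its expansion is non-zero, it is not a Schwartz function, so its Fourier transform is singular at $0$. Note that $\partial_T=(T^2/4)\partial_Y$ also preserves frequency sets.

**Lemma C** (proved in appendix C). *For each $J\ge2$ and large $T$,*

$$\theta(iT)=\sum_{l=1}^Ju_l+\rho_J,\qquad u_l=e^{-iY/l^2}\sigma_l(T).$$

*Here $\sigma_l$ is a symbol whose expansion is non-zero and independent of $J$, and $\rho_J$ has frequencies in $[0,J^{-2}]$.*

*Proof of Proposition 4.* Let

$$F(Y)=Z_N\big(\sqrt2\,(iT)^{3/2}\big)=\mathbb E\exp\big(\sqrt{24Y}\,e^{-i\pi/4}A_N\big).$$

By (2) and Lemma C, $F$ has polynomial growth. Termwise integration gives, for large $p$,

$$\int_0^\infty e^{-pY}F(Y)\,dY=p^{-1}C\big(\sqrt{24}\,e^{-i\pi/4}p^{-1/2}\big).$$

The left side is holomorphic for $\operatorname{Re}p>0$, and is bounded by a negative power of $\operatorname{Re}p$ near the imaginary axis. Hence $C\in\mathcal H$. Taking $p\to-i\xi$ shows that $\sqrt{24/\xi}$ is singular for $C$ exactly when $\xi>0$ is singular for $\hat F$.

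Insert Lemma C into the determinant (2) and expand multilinearly. The terms fall into four groups.

- Terms with all $N$ factors from $u_1$ have frequency $N$.
- Terms with at least two factors not from $u_1$ have frequencies at most $N-3/2$.
- Terms with one factor from $\rho_J$ and the rest from $u_1$ have frequencies at most $N-1+J^{-2}$.
- Terms with one factor from $u_l$, $l\ge2$, and the rest from $u_1$ have frequency $N-1+l^{-2}$.

Since $J$ is arbitrary, the singular points of $\hat F$ above $N-1$ are among the numbers $N-1+l^{-2}$.

It remains to exclude cancellation in the last group. Fix $l\geq2$ and take $J>l$. Up to a factor $\mathrm{const}\cdot T^{3E_N/2}$, the terms of frequency $N-1+l^{-2}$ sum to

$$\sum_{i,j=0}^{N-1}\operatorname{cof}_{ij}\;\partial_T^{i+j}u_l=:e^{-i(N-1)Y}\mathcal Lu_l ,$$

where $\operatorname{cof}_{ij}$ are the cofactors of the matrix $[\partial_T^{i+j}u_1]$. The coefficients of the operator $\mathcal L$ are symbols whose expansions do not depend on $l$.

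The top coefficient of $\mathcal L$ is the Wronskian of the symbols $e^{iY}\partial_T^ju_1$, $0\le j\le N-2$. These symbols have distinct orders in $T$, since each derivative raises the order by two. The leading coefficient of their Wronskian is therefore a non-zero multiple of a Vandermonde determinant. So $\mathcal L$ is formally non-zero.

Let $\mu$ be the maximum over $j$ of $2j$ plus the order of the coefficient of $\partial_T^j$ in $\mathcal L$. To leading order, $\partial_T$ multiplies $u_l$ by $-iT^2/(4l^2)$. Hence

$$\mathcal Lu_l=\big(\Pi(l^{-2})+o(1)\big)\,T^\mu u_l$$

for a fixed non-zero polynomial $\Pi$. For all but finitely many $l$ we have $\Pi(l^{-2})\ne0$, and then $\hat F$ is singular at $N-1+l^{-2}$. ∎

We need two more lemmas, both proved in appendix D.

**Lemma D1.** *Let $q$ be a positive integer and $a,b>0$. Multiplying the $k$-th Taylor coefficient by $\Gamma(k/q+a)/\Gamma(k/q+b)$ preserves $\mathcal H$ and the set of singular points.*

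**Lemma D2.** *Let $g>0$ be rational and let $\sum_k y_kx^k$ be DA. Suppose that $B(\eta)=\sum_k y_k\eta^k/\Gamma(gk+1)$ belongs to $\mathcal H$. If its singular points have no accumulation point in a bounded interval $(0,\eta_*)$, then only finitely many of them lie in that interval.*

*Proof of Theorem 3.* Take $y_k=h_kM_{N,k}$. The ratio of the $k$-th coefficients of $B$ and $C$ is

$$\frac{h_k\,k!}{\Gamma(gk+1)\,\Gamma(k/2+1)} .$$

Its Gamma factors have rational slopes, with signed sum $(g-\frac12)+1-g-\frac12=0$. Let $q$ be a common denominator of the slopes. By Gauss' multiplication formula, the ratio equals $\mathrm{const}\cdot c^k$, with $c>0$, times finitely many multipliers as in Lemma D1.

Hence $B\in\mathcal H$, and its singular points are those of $C$ divided by $c$. By Proposition 4, infinitely many of them lie in $(0,\zeta_\infty/c)$, and they accumulate only at its right endpoint. By Lemma D2, $y$ is not DA. ∎

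### 6.3 Recursions that change $N$

Theorem 3 concerns a fixed $N$, and this restriction is necessary. Hankel determinants obey the classical Toda identity $\tau_{N+1}\tau_{N-1}=\tau_N\tau_N''-(\tau_N')^2$. Inserting (2) and comparing coefficients gives

$$\sum_{j=0}^k\binom kjM_{N+1,j}M_{N-1,k-j}=\sum_{j=0}^k\binom kj\Big(1+\frac{3(k-2j)^2-2k}{4E_N}\Big)M_{N,j}M_{N,k-j},$$

where $M_{0,k}=\delta_{k0}$. This determines all positive moments from those of one path. For an absorbing wall, for example, $M_{2,1}=5\sqrt{2\pi}/8$ and $M_{2,2}=5/2$. By Theorem 3, the other values of $N$ cannot be eliminated to leave a recursion of Takács' kind.

## 7 Conclusions

The densities found in [1] cannot be reduced to finite expressions in elementary, hypergeometric, theta or Painlevé functions, even allowing composition, inversion and indefinite integration. Any exact formula for the density of the top-path area of a reunion is subject to the same restriction. For the moments of reunions, Takács' method ends at $N=1$ in the sense of Theorem 3.

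These results do not exclude infinite series, definite integrals depending on a parameter, or Fredholm determinants. We have not treated the Laplace transforms and moments of meanders, or the areas under the lower paths. Gamma weights of order $g\le0$ also remain open, apart from $h_k=1/k!$, which is covered by Theorem 1.

## A Formal solutions

The following lemma is Ostrowski's argument [9], with coefficients in a differential ring.

Let $R$ be a commutative $\mathbb C$-algebra with a derivation $\partial$, and fix $\vartheta\in R$. Consider formal sums $\sum r_\lambda e_\lambda$, with $r_\lambda\in R$ and $\lambda\ge0$, having finitely many exponents below any bound. Impose $e_\lambda e_\mu=e_{\lambda+\mu}$ and $\partial e_\lambda=-\lambda\vartheta e_\lambda$. In section 4 we take $\vartheta=1$, and in section 5 we take $\vartheta=3\xi^2$.

Write $[e_\lambda]$ for coefficient extraction, and $P(w)$ for $P(w,\partial w,\dots,\partial^rw)$. Let $P_i$ be the partial derivative of $P$ in the variable corresponding to $\partial^iw$.

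**Lemma A.** *Suppose that $w=\sum_{n\ge1}w_ne_{\lambda_n}$, with $0<\lambda_1<\lambda_2<\cdots$, satisfies a non-trivial algebraic differential equation with constant coefficients. Put $w_{<n}=\sum_{j<n}w_je_{\lambda_j}$. There are a polynomial $P$, a number $\kappa\ge0$ and a non-zero operator $L=\sum_i\ell_i\partial^i$ such that, whenever $\lambda_n>\kappa$,*

$$\ell_i=[e_\kappa]P_i(w_{<n}),\tag{A.1}$$

$$L(w_ne_{\lambda_n})=-\big([e_{\kappa+\lambda_n}]P(w_{<n})\big)\,e_{\lambda_n}.\tag{A.2}$$

*Proof.* Choose $P\ne0$ of least total degree with $P(w)=0$. Then the $P_i(w)$ do not all vanish. Let $\kappa$ be the least exponent occurring in them, and put $\ell_i=[e_\kappa]P_i(w)$.

The tail $v=w-w_{<n}$ has exponents at least $\lambda_n>\kappa$, which gives (A.1). By Taylor's formula, $P(w_{<n})=-\sum_iP_i(w)\,\partial^iv$, up to terms with exponents at least $2\lambda_n>\kappa+\lambda_n$. Extracting the coefficient of $e_{\kappa+\lambda_n}$ gives (A.2). ∎

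## B Independence of rescaled Airy functions

We use two standard facts. The differential Galois group of the Airy equation is $\mathrm{SL}_2$ [19]. By Kolchin's theorem [12], a closed subgroup of $\mathrm{SL}_2^n$ that projects onto every factor is the whole group, unless two of the $n$ standard representations are isomorphic on its identity component. The following consequence is classical in substance.

**Lemma B.** *In the notation of section 5, there is an automorphism of $R_n$ that fixes $R_{n-1}$ pointwise and negates $a_n$ and $b_n$.*

*Proof.* For $j\le n$, adjoin to $\mathbb C(\xi)$ the exponential $e^{2\gamma_j^3\xi^3/3}$, the functions $\mathrm{Ai}(\gamma_j^2\xi^2)$ and $\mathrm{Bi}(\gamma_j^2\xi^2)$, and their derivatives. Let $\mathcal G$ be the Galois group of this Picard–Vessiot extension. Its image in $\mathrm{SL}_2^n$ projects onto every factor, because a connected Galois group is unchanged by the algebraic extension $\mathbb C(\xi)/\mathbb C(\xi^2)$.

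Suppose that the image were proper. Then, for some $i<j$, a map $y\mapsto fy+\tilde fy'$, with $f$ and $\tilde f$ algebraic over $\mathbb C(\xi)$, would send the $i$-th solution space onto the $j$-th. This would give $\mathrm{Bi}(\gamma_j^2\xi^2)=O(\xi^ce^{2\gamma_i^3\xi^3/3})$, which is false because $\gamma_i<\gamma_j$.

So $\mathcal G$ maps onto $\mathrm{SL}_2^n$. This group is perfect, so the commutator subgroup of $\mathcal G$ also maps onto it. That subgroup fixes the exponentials. Choose an element of it with image $(I,\dots,I,-I)$. ∎

## C On the oscillations of $\theta$

We prove Lemma C. The function $\theta$ continues to $t=iT\neq0$ because $Z_1$ is entire.

The Airy phase functions [17, §§9.8–9.9] provide a smooth increasing function $\varphi$ such that the large $\nu_n$ are exactly the large solutions of $\varphi(z)\in2\pi\mathbb Z$. Moreover, $\varphi(z)-\frac43z^{3/2}$ has a termwise differentiable asymptotic expansion in non-negative integer powers of $z^{-3/2}$.

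Fix $(J+1)^{-2}<\varepsilon_1<\varepsilon_2<J^{-2}$. Take a smooth function $\chi$ equal to $1$ on $(-\infty,\varepsilon_1]$ and to $0$ on $[\varepsilon_2,\infty)$. Split the series for $\theta(\delta+iT)$, with $\delta>0$, using the weights $\chi(4\nu_n/T^2)$ and $1-\chi(4\nu_n/T^2)$. We then let $\delta\to0$.

**Low energies.** The first part tends to

$$\sum_n\chi(4\nu_n/T^2)\,\omega(\nu_n)\,e^{-i\nu_nT}.$$

Its $n$-th term is supported in $Y\ge cn$, and there $\partial_Y(\nu_nT)=4\nu_n/T^2$ lies in $[0,\varepsilon_2]$. If $\xi$ stays away from $[0,J^{-2}]$, the phase $\xi Y-\nu_nT$ has derivative of modulus at least $c(1+|\xi|)$.

Repeated integration by parts bounds the Fourier transform of this term, and each of its $\xi$-derivatives, by $O\big(n^{-k}(1+|\xi|)^{-k}\big)$ for every $k$. Summing over $n$ shows that this part has frequencies in $[0,J^{-2}]$.

**High energies.** For large $T$, Poisson summation writes the second part as

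$$\sum_{l\in\mathbb Z}\frac1{2\pi}\int\big(1-\chi(4z/T^2)\big)\,\omega(z)\,\varphi'(z)\,e^{il\varphi(z)-(\delta+iT)z}\,dz .$$

On the support of the integrand, $2\sqrt z\ge\sqrt{\varepsilon_1}\,T$. For $l\le0$ or $l>J$, it follows that $|l\varphi'(z)-T|\ge c(|l|\sqrt z+T)$. Each integration by parts then gains a factor $O\big(z^{-1}(|l|\sqrt z+T)^{-1}\big)$, uniformly in $\delta$. These terms sum to a Schwartz function of $T$. For $1\le l\le J$, the same argument applies to the region $z\ge T^2$, which we separate by a smooth cutoff.

In the remaining integrals, set $\delta=0$ and $z=T^2v/4$. The rapidly oscillating factor is

$$\exp\big(iY(2lv^{3/2}-3v)\big),$$

and the amplitude is a symbol in $T$, smooth and compactly supported in $v$. The only critical point is $v=l^{-2}$. It is non-degenerate, the critical value is $-l^{-2}$, and the cutoffs equal $1$ near it.

Stationary phase [18, §7.7] gives $e^{-iY/l^2}\sigma_l(T)$, where $\sigma_l$ is a symbol with non-zero leading term. Its expansion depends only on the germ of the integrand at the critical point, and hence not on $J$. ∎

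## D Singularities of Borel transforms

*Proof of Lemma D1.* The inverse multiplier has the same form. It therefore suffices to show that $\mathcal H$ and non-singular points are preserved.

Polynomials in $\zeta\partial_\zeta$ have this property. Increasing $b$ by an integer, we may thus assume $b>a$. By the Beta integral, the operator is then a constant multiple of

$$f\longmapsto\int_0^1f(\zeta v)\,v^{qa-1}(1-v^q)^{b-a-1}\,dv .$$

This function is holomorphic near $0$ and in $\Omega$.

For $\zeta\in\Omega$ near $\zeta_0>0$, deform the path to $v=ue^{-i\delta(1-u)}$, $0\le u\le1$, with $\delta>0$ small. For $u$ away from $1$, the point $\zeta v$ stays in a compact set on which $f$ is holomorphic. For $u$ near $1$, it lies in $\Omega$ near $\zeta_0$, and $|\operatorname{Im}(\zeta v)|\ge c|\operatorname{Im}\zeta|$. Both the growth bound and the boundedness of all derivatives near $\zeta_0$ therefore carry over. ∎

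*Proof of Lemma D2.* Choose a positive integer $q$ with $qg\in\mathbb Z$. Work in $\mathbb C[[X^{1/q}]]$ with the derivation $D=X^2\,d/dX$. The series $u=\sum_k y_kX^{gk+1}$ is DA.

**Preparing the equation.** Choose $P\neq0$ with constant coefficients and least total degree such that $P(u,Du,\dots,D^ru)=0$. As in Lemma A, there is $\kappa\geq0$ such that

$$P_i(u)=X^\kappa\big(p_i+O(X^{1/q})\big),\qquad p(\zeta):=\sum_ip_i\zeta^i\not\equiv0 .$$

Take an integer $m>\kappa$. Write $u=u_0+X^mv$, where $u_0$ consists of the terms with exponents at most $m$. Since $D^i(X^mv)=X^m(D+mX)^iv$, expanding $P$ about $u_0$ and dividing by $X^{m+\kappa}$ gives

$$p(D)v=X^{1/q}\,\Psi(X^{1/q},v,Dv,\dots,D^rv)$$

for a polynomial $\Psi$. The term $P(u_0)/X^{m+\kappa}$ is divisible by $X^{1/q}$ because all the other terms are.

The Borel transform $X^a\mapsto\zeta^{a-1}/\Gamma(a)$ turns $D$ into multiplication by $\zeta$, and products into convolutions. It sends $u$ to $B(\zeta^g)$. The transform $V$ of $v$ equals $\partial_\zeta^m[B(\zeta^g)]$ minus finitely many powers of $\zeta$, and is integrable at $0$. Put $\psi=\zeta^{1/q-1}/\Gamma(1/q)$. We obtain

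$$p(\zeta)V=\text{a finite linear combination of convolutions }\ \psi*f^{(1)}*\dots*f^{(j)},\quad j\geq 0,\tag{D.1}$$

where each factor $f^{(i)}$ is $\psi$ or a non-negative integer power of $\zeta$ times $V$.

This identity holds near $0$, and hence along all rays just below the positive axis. Convolution of distributions supported in $[0,\infty)$ is sequentially continuous. So (D.1) also holds for the boundary values.

**Locating the singularities.** Put $\zeta_*=\eta_*^{1/g}$, and let $S$ be the singular support of $V$ in $(0,\zeta_*)$. It is the image of the singular points of $B$ in $(0,\eta_*)$ under $\eta\mapsto\eta^{1/g}$. We may assume that $S$ is non-empty. Then $\min S>0$, since $B$ converges near $0$.

Let $S_2$ be the set of sums of two or more elements of $S$ that lie below $\zeta_*$. The number of summands is bounded, and each is less than $\zeta_*-\min S$. Hence $S_2$ is finite. It suffices to prove that $S\subset S_2\cup\{p=0\}$.

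Suppose that $\zeta_0\in S\setminus S_2$ and $p(\zeta_0)\ne0$. Cut off all factors in (D.1) between $\zeta_0$ and $\zeta_*$; this does not change the equation near $\zeta_0$. Use a partition of unity to split each factor as $f_0+f_1+f_2$, as follows:

- $f_0$ is integrable, supported near $0$, and smooth away from $0$;
- $f_1$ is supported near $\zeta_0$, and smooth away from $\zeta_0$;
- $f_2$ has singular support in $S\setminus\{\zeta_0\}$.

The singular support of a convolution lies in the sum of the singular supports. A product containing an $f_2$ is therefore smooth near $\zeta_0$, because $\zeta_0\notin S_2$. So is a product containing two or more $f_1$'s, or only $f_0$'s. A product whose single $f_1$ comes from $\psi$ is smooth as well.

Each remaining product has one $f_1$, coming from $V$, and all its other factors are integrable. One of those is the piece $\psi_0$ of $\psi$, whose Fourier transform is $O(|\xi|^{-1/q})$.

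Consequently, if $V$ belongs to the Sobolev space $H^s$ near $\zeta_0$, then (D.1) and $p(\zeta_0)\ne0$ put it in $H^{s+1/q}$ there. Every distribution is locally in some $H^s$, and $V$ is smooth on a punctured neighbourhood of $\zeta_0$. Iterating shows that $V$ is smooth at $\zeta_0$, contradicting $\zeta_0\in S$. ∎
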